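\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dt}{\bar\partial_t}
\newcommand{\G}{\mathcal G}

\begin{document}
\title{\bf Synchronization of the Chafee-Infante Equation from One or Two Nodes Using Time-Dependent Linear Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which nodal values a linear feedback needs in order to steer the one-dimensional Chafee-Infante equation to an arbitrary unknown solution of the same equation. The forcing is analytic in space and compatible with the boundary conditions, and it may be zero. The nodes cut the interval into gaps, and finite-parameter feedback is known to work when every gap is short. We prove that one linearly stable gap is enough. Thus one or two suitably placed nodes suffice, whatever the number of unstable modes. The gains are distributed in space and vary in time during a start-up phase, after which they are constant. Convergence is global and exponential, at any rate below the decay rate of the most stable gap. This threshold is optimal over the class of analytic forcings, and if all gaps are strictly unstable, then for some forcing the nodes are not determining. A node at a Neumann end gives every rate and, with a gain that may be unbounded near the final time, exact synchronization at a prescribed time. For a time-periodic version of the gains and a smooth target, we prove that the finite element backward Euler scheme tracks the target up to $O(h^2+k)$ plus the measurement noise, uniformly in time.
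\end{abstract}

\section{Introduction.}
Let $\nu,\gamma,\delta>0$. We study the Chafee-Infante (CI) equation
\begin{equation}\label{z}
z_t-\nu z_{xx}-\gamma z+\delta z^3=g,\qquad (x,t)\in(0,1)\times(0,\infty),\qquad z(\cdot,0)=z_0,
\end{equation}
under any one of the boundary conditions
\begin{subequations}\label{bc}
\begin{align}
z(0,t)=0,&\qquad z_x(1,t)=0,\label{mix}\\
z(0,t)=0,&\qquad z(1,t)=0,\label{dir}\\
z_x(0,t)=0,&\qquad z_x(1,t)=0.\label{neu}
\end{align}
\end{subequations}
The forcing $g$ is known, $z_0$ is not, and the target $z$ is measured at finitely many nodes. We want to drive a second solution $y$ to $z$ by a feedback that is linear in the nodal values of $y-z$. For $g=0$ and $z=0$ this is the stabilization of the zero state. For general $z$ it is continuous data assimilation.

Azouani and Titi \cite{AT} achieve this with the feedback $-\mu I_H(y-z)$, where $I_H$ interpolates on cells of length $H$, $\mu\gtrsim\gamma$ and $\mu H^2\lesssim\nu$. This takes about $\sqrt{\gamma/\nu}$ nodes. That is the order of the number of unstable modes of the zero state, which \cite[Remark 2.1]{AT} regards as the least possible number. Singh and Kundu \cite{SK} analyzed the finite element and backward Euler approximations of this feedback, and compared numerically how many controllers three interpolants use. Their paper is our starting point. Fine observations throughout the domain are also assumed in the data assimilation algorithm of \cite{AOT}, in its extension to semilinear parabolic equations \cite{DHPZ}, and in its time-uniform error analysis \cite{GNT,IMT}. The observers of \cite{RS} likewise need sufficiently many point sensors.

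Far less information determines the solution. Kukavica \cite{Ku} showed that two sufficiently close nodes are determining for the one-dimensional Ginzburg-Landau equation. Lunasin and Titi \cite[Section 3]{LT} record as an open problem whether two controllers at such nodes can stabilize the zero state of the CI equation. A determining set does not by itself give an algorithm. Biswas, Bradshaw and Jolly \cite{BBJ} point out one obstacle: the arguments for local determining sets use the analyticity of both solutions, and a localized feedback destroys it. From observations in a small subdomain, they recover Navier-Stokes flows with a large radius of analyticity up to a prescribed tolerance.

In control theory, one boundary measurement is known to suffice for linear equations \cite{SmK}. The semilinear designs of \cite{KF,LP,SF} use one sensor and one actuator, and are shown to be feasible when the Lipschitz or sector constant of the nonlinearity is small. We know of no earlier linear feedback that tracks all solutions of \eqref{z} with a number of nodes independent of $\gamma/\nu$.

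The nodes cut $(0,1)$ into \emph{gaps}. Let $\sigma$ be the largest decay rate of $v_t=\nu v_{xx}+\gamma v$ on a single gap, with $v=0$ at the nodes; see \eqref{sigma}. For forcings that are analytic in the sense defined below, which includes $g=0$, our main results are the following.
\begin{itemize}
\item If $\sigma>0$, then for each $\alpha\in(0,\sigma)$ one linear feedback drives every solution to every target at the rate $e^{-\alpha t}$. It uses only the one or two nodes that bound the most stable gap, and it is constant after a finite time (Theorem \ref{main}).
\item This is sharp. Each rate above $\sigma$ is impossible for some analytic forcing. If $\sigma<0$, then for some analytic forcing two different steady states have the same nodal values (Theorem \ref{sharp}).
\item One node at a Neumann end gives every rate. Moreover, a single gain, locally bounded on $[0,T)$, gives exact synchronization at time $T$ for all $\gamma$, $\delta$ and all analytic $g$ (Theorem \ref{end}). For periodic polynomial reaction-diffusion systems, two sufficiently close nodes give every rate when the target and the initial guess lie in a given analytic ball (Theorem \ref{sys}).
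\item If the gains are repeated periodically and the target is smooth, the fully discrete scheme satisfies an error estimate of order $h^2+k$, uniformly in time, that also allows noisy data (Theorem \ref{fem}).
\end{itemize}

Three limitations should be noted. First, as in \cite{SK}, we count nodal values and let the control act on the whole interval. We therefore answer the question of \cite{LT} for distributed actuation, and for all targets, but we do not treat point actuators. Second, we do not claim global tracking with gains that are constant from $t=0$. Third, some constants come from compactness arguments. We have no useful bounds for them and expect them to be large when $\gamma/\nu$ is large.

Our gains represent the point evaluations in an inner product made of an analytic norm and a heavily weighted local term. The analytic norms with growing radius are those of Foias and Temam \cite{FT}; see also \cite{FeT}. Gains given by a covariance applied to the observations are familiar from the 3DVAR filter \cite{BLSZ}. Section 3 uses the high-gain scaling of \cite{GHO}, and time-varying high gains appear in \cite{Ch}. The new points are that the nodes alone control the local term, and that the weight and the radius can be raised in an order that keeps the error in a fixed ball.

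We use the following notation.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm{\cdot}$ are the inner product and norm of $L^2(0,1)$. A subscript $J$ refers to $L^2(J)$. The space $V$ consists of the functions in $H^1(0,1)$ that vanish at the Dirichlet ends.
\item Functions on $(0,1)$ are extended to $\mathbb R$, oddly about Dirichlet ends and evenly about Neumann ends. The extensions have period $4$, and we call them \emph{symmetric}. A product of three symmetric functions is symmetric.
\item For a $4$-periodic function $v=\sum_{\xi\in\frac\pi2\mathbb Z}\hat v(\xi)e^{i\xi x}$ and $r,s\ge0$, set
\[
\norm{v}_{r,s}^2=\sum_\xi e^{2r|\xi|}(1+\xi^2)^s|\hat v(\xi)|^2,\qquad \norm{v}_s=\norm{v}_{0,s},
\]
with inner product $\ip{\cdot}{\cdot}_{r,s}$. Let $G_r$ be the space of real symmetric functions with $\norm{v}_{r,1}<\infty$. Then $G_0=V$ and $\norm{v}_1^2=\norm{v}^2+\norm{v_x}^2$ on $V$. If $r>0$ and $\norm{v}_{r,0}<\infty$, then $v$ is real analytic and $\norm{\partial_x^nv}_{L^\infty}\le C_{n,r}\norm{v}_{r,0}$.
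\item Since $e^{r|\xi+\xi'|}\le e^{r|\xi|}e^{r|\xi'|}$ and $H^1$ is an algebra, there is $c_a$, independent of $r$, such that
\begin{equation}\label{alg}
\norm{vw}_{r,1}\le c_a\norm{v}_{r,1}\norm{w}_{r,1}.
\end{equation}
\item For $\rho,\Gamma>0$, $\G(\rho,\Gamma)$ is the closed ball of radius $\Gamma$ in $L^\infty(0,\infty;G_\rho)$. A forcing is \emph{analytic} if it belongs to one of these balls. Finite sums of eigenfunctions of $-\partial_x^2$ with bounded coefficients are examples.
\end{itemize}

Given nodes $x_1,\dots,x_N$ and \emph{gains} $b_i\in L^\infty_{\rm loc}([0,\infty);L^2)$, the controlled equation is
\begin{equation}\label{y}
y_t-\nu y_{xx}-\gamma y+\delta y^3=g-\sum_{i=1}^N b_i(x,t)\bigl(y(x_i,t)-z(x_i,t)\bigr),\qquad y(\cdot,0)=y_0,
\end{equation}
with the same boundary conditions as $z$. In the nodal feedback of \cite{AT,SK}, $b_i$ is $\mu$ times the characteristic function of the $i$th cell. The embedding $H^1\subset L^\infty$ gives
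\begin{equation}\label{cb}
\gamma\norm{v}^2+\sum_i|v(x_i)(b_i,v)|\le\frac\nu2\norm{v_x}^2+c_b\norm{v}^2,\qquad v\in V,
\end{equation}
where $c_b$ depends only on $\nu$, $\gamma$ and a bound for $\sum_i\norm{b_i}$. Also $(a^3-a'^3)(a-a')\ge\frac14(a-a')^4$ for real $a,a'$. By the standard theory of monotone operators, \eqref{z} and \eqref{y} have unique weak solutions in $C([0,T];L^2)\cap L^2(0,T;V)$ for all $L^2$ data and all $T$. If $\tilde y$ solves \eqref{y} with an additional source $f$, the energy inequality gives
\begin{equation}\label{stab}
\sup_{[0,T]}\norm{y-\tilde y}^2+\int_0^T\norm{y-\tilde y}_1^2\,dt\le C_T\Bigl(\norm{y_0-\tilde y(0)}^2+\int_0^T\norm{f}^2dt\Bigr).
\end{equation}
Note that $z$ itself solves \eqref{y}.

Section 2 treats interior nodes and proves sharpness. Section 3 treats systems and a node at the boundary. Section 4 analyzes the fully discrete scheme, and Section 5 gives examples. The Appendix proves the a priori bounds.

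\section{Stabilization.}
Let $N\ge1$ and $0<x_1<\dots<x_N<1$. For a gap $J$, let $\lambda_J$ be the first eigenvalue of $-\partial_x^2$ on $J$, with the Dirichlet condition at a node and the condition \eqref{bc} at an end of $(0,1)$. Thus $\lambda_J=\pi^2/(4|J|^2)$ if $J$ has a Neumann end, and $\lambda_J=\pi^2/|J|^2$ otherwise. Define
\begin{equation}\label{sigma}
\sigma=\nu\max_J\lambda_J-\gamma .
\end{equation}

\begin{remark}
We have $\sigma>0$ exactly when some node is at distance less than $\pi\sqrt{\nu/\gamma}$ from another node or from a Dirichlet end, or at distance less than $\frac\pi2\sqrt{\nu/\gamma}$ from a Neumann end. The other gaps may be arbitrarily long.
\end{remark}

We first record an energy inequality. Let $r=r(t)\ge0$ be continuous and piecewise linear with $r'\in\{0,1\}$, and let $v_t-\nu v_{xx}=F$. Differentiating the Fourier series gives
\[
\frac12\frac{d}{dt}\norm{v}_{r,1}^2\le\norm{v}_{r,2}\norm{v}_{r,1}-\nu\bigl(\norm{v}_{r,2}^2-\norm{v}_{r,1}^2\bigr)+\ip{F}{v}_{r,1},
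\]
and therefore
\begin{equation}\label{gev}
\frac12\frac{d}{dt}\norm{v}_{r,1}^2+\frac{3\nu}4\norm{v}_{r,2}^2\le(\nu+\nu^{-1})\norm{v}_{r,1}^2+\ip{F}{v}_{r,1}.
\end{equation}
In each application below, this calculation is justified as follows. The function $w=e^{r(t)|\partial_x|}v$ should solve $w_t=\nu w_{xx}+r'|\partial_x|w+\tilde F(t,w)$. By \eqref{alg}, $\tilde F(t,\cdot):V\to V$ is bounded and Lipschitz on bounded sets, uniformly in $t$. This equation has a local solution in $C(V)\cap L^2(H^2)\cap H^1(L^2)$, which continues as long as $\norm{w}_1$ stays bounded. By uniqueness of weak solutions, $v=e^{-r(t)|\partial_x|}w$.

\begin{lemma}\label{apriori}
Let $\tau,\rho,\Gamma>0$. There are $r_0\in(0,\rho]$, $R$ and $C_0$ such that any two solutions $z,\tilde z$ of \eqref{z} with the same $g\in\G(\rho,\Gamma)$ and with $L^2$ data satisfy
\[
\norm{z(t)}_{r_0,1}\le R\quad(t\ge\tau),\qquad \norm{z(\tau)-\tilde z(\tau)}_{r_0,1}\le C_0\norm{z(0)-\tilde z(0)}.
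\]
The constants depend only on $\nu,\tau,\rho,\Gamma$ and upper bounds for $\gamma$, $\delta$ and $1/\delta$.
\end{lemma}
\begin{proof}
The argument is standard and is given in the Appendix.
\end{proof}

The next lemma is the only place where we use unique continuation. Part (a) is false for $r=0$ when $K$ is large and $\bar J\ne[0,1]$.

\begin{lemma}\label{uc}
Let $r,K>0$, let $J$ be a nonempty open interval, and let $x_0\in\mathbb R$. There is an integer $m\ge2$ such that all $4$-periodic functions $v$ with $\norm{v}_{r,2}<\infty$, scalar or vector valued, satisfy
\begin{align*}
\text{\rm(a)}\qquad K\norm{v}_{r,1}^2&\le\frac\nu2\norm{v}_{r,2}^2+m\norm{v}_J^2,\\
\text{\rm(b)}\qquad K\norm{v}_{r,1}^2&\le\frac\nu2\norm{v}_{r,2}^2+m\sum_{n=0}^{m-1}|\partial_x^nv(x_0)|^2 .
\end{align*}
\end{lemma}
\begin{proof}
It suffices to treat scalar functions. Both right-hand sides increase with $m$. Suppose that one of the inequalities fails for every $m$, at a function $v_m$ with $\norm{v_m}_{r,1}=1$. Then $\norm{v_m}_{r,2}$ is bounded, so a subsequence converges in $\norm{\cdot}_{r,1}$ to a function $v$ of norm one. In case (a), $v$ vanishes on $J$. In case (b), $v$ vanishes to infinite order at $x_0$. Since $v$ is analytic, $v=0$, a contradiction.
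\end{proof}

\begin{theorem}\label{main}
Let $0<\alpha<\sigma$ and $\rho,\Gamma>0$. There are constants $T_*,C$ and gains $b_i\in L^\infty(0,\infty;V)$, independent of $t$ for $t\ge T_*$, such that for every $g\in\G(\rho,\Gamma)$ and all $y_0,z_0\in L^2(0,1)$,
\begin{equation}\label{decay}
\norm{y(t)-z(t)}\le Ce^{-\alpha t}\norm{y_0-z_0},\qquad t\ge0 .
\end{equation}
For $t\ge1$, the same bound holds for the $H^1$-norms of $y-z$ and of the control input. At most two of the gains are nonzero.
\end{theorem}

\begin{proof}
Fix a gap $J$ with $\nu\lambda_J-\gamma=\sigma$. We use only the nodes at the ends of $J$, and write $|v|_*^2$ for the sum of $v(x_i)^2$ over these nodes. Let $e=y-z$. Take $r_0,R,C_0$ from Lemma \ref{apriori} with $\tau=1$, and set $b_i=0$ for $t<1$. Then
\begin{equation}\label{e1}
\norm{e(1)}_1\le\min\{2R,\,C_0\norm{e(0)}\}.
\end{equation}

\textbf{Part 1: the gains.} Two numbers $r_*\in(0,r_0]$ and $\Theta_*\ge1$ will be fixed in Parts 4 and 5. Put
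\[
t_1=1+\sigma^{-1}\log\Theta_*,\qquad T_*=t_1+r_*,\qquad \mu=\nu(1+2\lambda_J)^2\Theta_*^2,
\]
and, for $t\ge1$,
\[
\Theta(t)=\min\{e^{\sigma(t-1)},\Theta_*\},\qquad r(t)=\min\{(t-t_1)_+,r_*\}.
\]
So $\Theta$ grows first, and $r$ grows afterwards. The form
\[
P_t(v,w)=\ip{v}{w}_{r(t),1}+\Theta(t)(v,w)_J
\]
is an equivalent inner product on $G_{r(t)}$. Define $b_i(t)\in G_{r(t)}$ by
\begin{equation}\label{gain}
P_t(b_i(t),w)=\mu\,w(x_i)\qquad\text{for all }w\in G_{r(t)}.
\end{equation}
Taking $w=b_i(t)$ gives $\norm{b_i(t)}_{r(t),1}\le C\mu$. The operator $e^{-r|\partial_x|}:V\to L^\infty$ is norm continuous in $r\ge0$, so $e^{r(t)|\partial_x|}b_i(t)$ is continuous in $V$ for $t\ge1$. The gains are constant for $t\ge T_*$.

\textbf{Part 2: the energy inequality.} Let $v$ be symmetric with $\norm{v}_2<\infty$. Let $l$ be the affine function on $J$ that equals $v$ at the nodes bounding $J$ and, if $J$ touches an end of $(0,1)$, satisfies the boundary condition there. Then $\norm{l}_J\le|v|_*$. The function $w=v-l$ satisfies the boundary conditions that define $\lambda_J$, so $(w_{xx}+\lambda_Jw,w)_J\le0$. Since $w_{xx}=v_{xx}$,
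\[
(v_{xx}+\lambda_Jv,v)_J\le(v_{xx},l)_J+\lambda_J(2v-l,l)_J\le(1+2\lambda_J)\norm{v}_2|v|_* .
\]
For $0<\Theta\le\Theta_*$, Young's inequality now gives
\begin{equation}\label{local}
\Theta(\nu v_{xx}+\gamma v,v)_J\le-\sigma\Theta\norm{v}_J^2+\frac\nu4\norm{v}_2^2+\mu|v|_*^2 .
\end{equation}

Let $E(t)=P_t(e,e)$. The error satisfies
\[
e_t=\nu e_{xx}+\gamma e-\delta(y^3-z^3)-\sum_ie(x_i)b_i .
\]
By \eqref{gain}, the feedback contributes exactly $-\mu|e|_*^2$ to $\frac12E'$, and this cancels the last term of \eqref{local}. Using \eqref{gev}, \eqref{local} and $(y^3-z^3,e)_J\ge0$, we obtain
\begin{equation}\label{E}
\frac12E'+\frac\nu2\norm{e}_{r,2}^2+\Bigl(\sigma\Theta-\frac12\Theta'\Bigr)\norm{e}_J^2\le c_1\norm{e}_{r,1}^2-\delta\ip{y^3-z^3}{e}_{r,1},
\end{equation}
where $c_1=\nu+\nu^{-1}+\gamma$.

\textbf{Part 3: raising the weight.} On $(1,t_1)$ we have $r=0$ and $\Theta'=\sigma\Theta$. Since $y^2-z^2=2ye-e^2$,
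\[
(y^3-z^3)_xe_x=3y^2e_x^2+6ye\,z_xe_x-3e^2z_xe_x\ge-3e^2z_x^2-(e^3)_xz_x .
\]
We integrate the last term by parts. The boundary term $e^3z_x$ vanishes under each of the conditions \eqref{bc}. Hence
\[
\ip{y^3-z^3}{e}_{0,1}\ge\frac14\norm{e}_{L^4}^4-3\norm{z_x}_{L^\infty}^2\norm{e}^2-\norm{z_{xx}}_{L^\infty}\norm{e}_{L^3}^3 .
\]
The norms of $z$ here are bounded in terms of $R$ and $r_0$. Moreover,
\[
c_1\norm{e}_1^2\le c_1\norm{e}\norm{e}_2\le\frac\nu4\norm{e}_2^2+\frac{c_1^2}{\nu}\norm{e}^2 .
\]
The quartic term absorbs $\norm{e}^2$ and $\norm{e}_{L^3}^3$ up to a constant, so \eqref{E} yields
\[
\frac12E'+\min\Bigl\{\frac\nu4,\frac\sigma2\Bigr\}E\le c_2,
\]
where $c_2$ depends only on $\nu,\gamma,\delta,R,r_0$. By \eqref{e1}, $E(1)\le8R^2$. Therefore
\[
E(t)\le E_0:=\max\Bigl\{8R^2,\frac{c_2}{\min\{\nu/4,\sigma/2\}}\Bigr\}\qquad\text{on }[1,t_1].
\]
The bound $E_0$ does not depend on $\Theta_*$ or $r_*$.

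\textbf{Part 4: raising the radius.} Set
\[
L=c_1+3\delta c_a^2\bigl(R+\sqrt{2E_0}\bigr)^2,\qquad r_*=\min\Bigl\{r_0,\frac1{4L}\Bigr\}.
\]
Whenever $t\ge1$ and $E(t)\le2E_0$, both $\norm{y}_{r,1}$ and $\norm{z}_{r,1}$ are at most $R+\sqrt{2E_0}$. By \eqref{alg}, the right-hand side of \eqref{E} is then at most $L\norm{e}_{r,1}^2$, and so $E'\le2LE$. Since $e^{2Lr_*}\le e^{1/2}<2$, continuity shows that $E<2E_0$ on $[1,T_*]$. On this interval, \eqref{e1} also gives
\begin{equation}\label{start}
E(t)\le2C_0^2e^{2L(T_*-1)}\norm{e(0)}^2 .
\end{equation}

\textbf{Part 5: the constant gains.} Neither $L$ nor $r_*$ depends on $\Theta_*$. By Lemma \ref{uc}(a), we may therefore fix $\Theta_*\ge1$ such that
\[
(L+\alpha)\norm{v}_{r_*,1}^2\le\frac\nu2\norm{v}_{r_*,2}^2+(\sigma-\alpha)\Theta_*\norm{v}_J^2\qquad\text{for all }v.
\]
For $t>T_*$ we have $\Theta'=0$. As long as $E\le2E_0$, \eqref{E} gives
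\[
\frac12E'\le L\norm{e}_{r_*,1}^2-\frac\nu2\norm{e}_{r_*,2}^2-\sigma\Theta_*\norm{e}_J^2\le-\alpha E .
\]
Thus $E$ never reaches $2E_0$, and $E(t)\le e^{-2\alpha(t-T_*)}E(T_*)$ for $t\ge T_*$. Since $\norm{e}_1^2\le E$, this and \eqref{start} bound $\norm{e}_1$ for $t\ge1$. The control input has $H^1$-norm at most $C\norm{e}_1$. For $t\le1$ we have $\norm{e(t)}\le e^{\gamma t}\norm{e(0)}$, which completes the proof.
\end{proof}

\begin{remark}
The final gains solve the linear problem
\[
(1-\partial_x^2)e^{2r_*|\partial_x|}b_i+\Theta_*\chi_Jb_i=\mu\,\delta_{x_i}\qquad\text{in }(0,1),
\]
where $\chi_J$ is the characteristic function of $J$ and $\delta_{x_i}$ is the Dirac mass. At all times the gains are independent of the target and of the initial data, and they depend on $g$ only through $\rho$ and $\Gamma$.
\end{remark}

\subsection{Sharpness of the Gap Condition}

\begin{lemma}\label{hidden}
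For every $\beta>\sigma$ there are symmetric real analytic functions $u$ and $\varphi\ne0$ such that $\varphi/u$ is real analytic on $\mathbb R$ and
\[
-\nu\varphi''-\gamma\varphi+3\delta u^2\varphi=\beta\varphi,\qquad \varphi(x_1)=\dots=\varphi(x_N)=0 .
\]
\end{lemma}
\begin{proof}
Let $\phi$ be $\sin(\pi x/2)$, $\sin\pi x$ or $1$ in the cases \eqref{mix}, \eqref{dir} and \eqref{neu}, respectively. For $q\in L^2(J)$, let $\Lambda_J(q)$ be the first eigenvalue of $-\nu\partial_x^2-\gamma+3\delta q^2$ on the gap $J$, with the boundary conditions that define $\lambda_J$. By the Rayleigh quotient and $H^1\subset L^\infty$, $\Lambda_J$ is continuous on $L^2(J)$. We have $\Lambda_J(0)\le\sigma<\beta$.

Also $\Lambda_J(S\phi)\to\infty$ as $S\to\infty$. Otherwise a sequence of normalized eigenfunctions would be bounded in $H^1(J)$ and would have a uniform limit $v\ne0$ with $\phi v=0$. Fix $S$ with $\Lambda_J(S\phi)>\beta$ for all $J$.

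For each gap choose a strictly positive function $p_J$, a polynomial in $\cos\pi x$, that is close to $S\chi_J$ in $L^2(0,1)$. For $a=(a_J)\in[0,1]^{N+1}$ put $u_a=\phi\sum_Ja_Jp_J$. If the approximations are close enough, then $\Lambda_J(u_a)<\beta$ on the face $a_J=0$, and $\Lambda_J(u_a)>\beta$ on the face $a_J=1$. By the Poincar\'e-Miranda theorem, there is $a$ with $\Lambda_J(u_a)=\beta$ for all $J$. All its components are positive. Let $u=u_a$. Then $u$ is symmetric and analytic, and $u/\phi>0$.

The first eigenfunctions on the gaps vanish at the nodes and have nonzero derivatives there. Multiplying them by constants, from left to right, we join them into a $C^1$ function $\varphi$. It solves the equation on $(0,1)$ and satisfies the boundary conditions. Since $u^2$ is even about both ends, the symmetric extension of $\varphi$ solves the equation on $\mathbb R$ and is analytic. The zeros of $u$ are simple, and they lie at the Dirichlet ends and their reflections, where $\varphi$ vanishes. Hence $\varphi/u$ is analytic.
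\end{proof}

\begin{theorem}\label{sharp}
{\rm(i)} For every $\alpha>\sigma$ there is a time-independent analytic forcing for which no gains and no constant $C$ make \eqref{decay} hold for all data.

{\rm(ii)} If $\sigma<0$, there is a time-independent analytic forcing for which \eqref{z} has two different steady states that agree at all nodes. For this forcing, no feedback based on the nodal values of the target, linear or not, can track every solution.
\end{theorem}
\begin{proof}
(i) Take $\beta\in(\sigma,\alpha)$ and $u,\varphi$ from Lemma \ref{hidden}. Let $g=-\nu u''-\gamma u+\delta u^3$, so that $z=u$ is a steady state. The feedback vanishes on $\tilde y=u+\epsilon e^{-\beta t}\varphi$, so $\tilde y$ solves \eqref{y} with an additional source of size $O(\epsilon^2)$ on bounded time intervals. By \eqref{stab}, the solution with $y_0=u+\epsilon\varphi$ satisfies
\[
\norm{y(t)-u}=\epsilon e^{-\beta t}\norm{\varphi}+O(\epsilon^2)
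\]
for each fixed $t$. Letting $\epsilon\downarrow0$ in \eqref{decay} would give $e^{-\beta t}\le Ce^{-\alpha t}$ for all $t$, which is false.

(ii) Take $\beta=0$. For small $\epsilon>0$, the functions
\[
u_\epsilon=u\Bigl(1-\frac{\epsilon^2\varphi^2}{3u^2}\Bigr)^{1/2},\qquad z_\pm=u_\epsilon\pm\epsilon\varphi
\]
are symmetric and analytic. We have
\[
z_+^3-z_-^3=2\epsilon\varphi\,(3u_\epsilon^2+\epsilon^2\varphi^2)=3u^2(z_+-z_-).
\]
By the equation for $\varphi$, the expression $g=-\nu z_\pm''-\gamma z_\pm+\delta z_\pm^3$ is the same for both signs. So $z_+$ and $z_-$ are different steady states for $g$, and they agree at the nodes.
\end{proof}

We make no claim about convergence in the borderline case $\sigma=0$.

\section{Systems and a Node at the Boundary}
A node at a Neumann end is formally a gap of length zero, so it should give every rate. To prove this, we replace $\norm{e}_J^2$ by a quadratic form in finitely many Taylor coefficients. The argument applies to $4$-periodic systems
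\begin{equation}\label{system}
z_t=Dz_{xx}+f_0(z)+\partial_xf_1(z)+g,\qquad z(x,t)\in\mathbb R^d,
\end{equation}
where $f_0,f_1$ are polynomial maps and the constant matrix $D$ satisfies $Da\cdot a\ge\nu|a|^2$.

Fix $x_0$ and $r>0$. Let $\mathcal H$ be the space of $4$-periodic $\mathbb R^d$-valued functions with $\norm{v}_{r,1}<\infty$. For the CI equation we may instead take $\mathcal H=G_r$. Define
\[
\ell_0v=\bigl(v(x_0),v_x(x_0)\bigr),\qquad \ell_sv=\Bigl(v(x_0),\frac{v(x_0+s)-v(x_0)}{s}\Bigr)\quad(s>0).
\]
For $s>0$, $\ell_s$ uses two nodal values. Taylor's formula gives $|\ell_sv-\ell_0v|\le C_rs\norm{v}_{r,1}$.

\begin{theorem}\label{sys}
Let $r,R,\alpha,T>0$. There is $s_0>0$ such that for each $s\in[0,s_0]$ there is a continuous family of linear maps $B(t):\mathbb R^{2d}\to\mathcal H$, constant for $t\ge T$, with the following property. Let $z$ be an $\mathcal H$-valued solution of \eqref{system} with $\norm{z(t)}_{r,1}\le R$ for $t\ge0$, and let $y_0\in\mathcal H$ with $\norm{y_0}_{r,1}\le R$. Then the solution of
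\[
y_t=Dy_{xx}+f_0(y)+\partial_xf_1(y)+g-B(t)\ell_s(y-z),\qquad y(0)=y_0,
\]
is global and satisfies
\[
\norm{y(t)-z(t)}_{r,1}\le2e^{-\alpha t}\norm{y_0-z(0)}_{r,1},\qquad t\ge0 .
\]
The number $s_0$ and the maps $B(t)$ do not depend on $g$. They depend on $f_0,f_1$ only through bounds for their degrees and coefficients.
\end{theorem}

\begin{proof}
The error $e=y-z$ satisfies $e_t=F-B\ell_se$, where
\[
F=De_{xx}+A_0e+(A_1e)_x,\qquad A_j=\int_0^1f_j'(z+\vartheta e)\,d\vartheta .
\]
By \eqref{alg}, the nonlinearity is locally Lipschitz from $\norm{\cdot}_{r,1}$ to $\norm{\cdot}_{r,0}$. So $e$ exists, and is continuous in $\mathcal H$, as long as its norm stays bounded. We work on the maximal interval on which $\norm{e}_{r,1}<5R$. There $\norm{A_j}_{r,1}\le C$, and hence
\begin{equation}\label{F}
\ip{F}{e}_{r,1}\le-\frac\nu2\norm{e}_{r,2}^2+L\norm{e}_{r,1}^2
\end{equation}
for some $L>0$. Let $K=L+\alpha+2$, and take $m$ from Lemma \ref{uc}(b). The constants $C,c_3,c_4$ below may depend on $m$, but not on the parameter $\omega\ge1$.

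\textbf{Part 1: Taylor coefficients.} Define $\zeta(v)\in(\mathbb R^d)^m$ and the matrices $S$ and $\Pi$ by
\[
\zeta_n(v)=\omega^{m-n}\partial_x^nv(x_0),\qquad (S\zeta)_n=D\zeta_{n+2},\qquad\Pi\zeta=(\zeta_0,\zeta_1),
\]
where $0\le n<m$ and $\zeta_m=\zeta_{m+1}=0$. By Leibniz's rule,
\[
|\partial_x^nF(x_0)-D\partial_x^{n+2}e(x_0)|\le C\sum_{j\le n+1}|\partial_x^je(x_0)| .
\]
Multiply by $\omega^{m-n}$. If $j\le n+1$ and $j<m$, then $\omega^{m-n}|\partial_x^je(x_0)|\le\omega|\zeta_j(e)|$. The derivatives of order $m$ and $m+1$ are bounded by $C\norm{e}_{r,1}$, and they occur only when $m-n\le2$. Therefore
\begin{equation}\label{jet}
|\zeta(F)-\omega^2S\zeta(e)|\le C\omega|\zeta(e)|+C\omega^2\norm{e}_{r,1}.
\end{equation}

Since $D$ is invertible, the pair $(S,\Pi)$ is observable. So $S-W\Pi$ is a stable matrix for some $W$, and the Lyapunov equation gives a symmetric $Q>0$ with $Q(S-W\Pi)\zeta\cdot\zeta=-4|\zeta|^2$. It follows that
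\[
QS\zeta\cdot\zeta\le-3|\zeta|^2+C|\Pi\zeta|^2 .
\]
Put $q(v,w)=Q\zeta(v)\cdot\zeta(w)$, and note that $|\Pi\zeta(e)|\le\omega^m|\ell_0e|$. By \eqref{jet} and Young's inequality, there are $c_4\ge c_3>0$ such that, for all large $\omega$,
\begin{align}
q(F,e)&\le\omega^2\bigl(-2|\zeta(e)|^2+c_3\omega^{2m}|\ell_0e|^2+c_3\norm{e}_{r,1}^2\bigr),\label{q}\\
q(v,v)&\le c_4\omega^{2m}\norm{v}_{r,1}^2\qquad(v\in\mathcal H).\label{q0}
\end{align}

\textbf{Part 2: the gain.} Let
\[
\Theta(t)=\min\Bigl\{\frac{e^{\omega^2t/|Q|}}{c_4\omega^{2m}},\ \frac1{c_3\omega^2}\Bigr\}.
\]
This function is constant after the time $T_\omega=|Q|\,\omega^{-2}\log(c_4\omega^{2m-2}/c_3)$, which tends to $0$ as $\omega\to\infty$. Fix $\omega$ so large that \eqref{q} holds and
\[
\omega^2\ge\max\{2\alpha|Q|,\,mc_3\},\qquad T_\omega\le T,\qquad e^{2KT_\omega}\le2 .
\]
Then fix $s_0>0$ with $2\omega^{2m}C_r^2s_0^2\le1$. For $s\le s_0$,
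\begin{equation}\label{ls}
2\omega^{2m}|\ell_se|^2\ge\omega^{2m}|\ell_0e|^2-\norm{e}_{r,1}^2 .
\end{equation}
Let $P_t=\ip{\cdot}{\cdot}_{r,1}+\Theta(t)q$, and define $B(t)$ by
\[
P_t(B(t)a,w)=2\omega^{2m}\,a\cdot\ell_sw\qquad\text{for all }w\in\mathcal H,\ a\in\mathbb R^{2d}.
\]

\textbf{Part 3: decay.} Let $E=P_t(e,e)$. Then
\[
\frac12E'=\ip{F}{e}_{r,1}+\Theta q(F,e)+\frac12\Theta'q(e,e)-2\omega^{2m}|\ell_se|^2 .
\]
Each of $\frac12\Theta'q(e,e)$ and $\alpha\Theta q(e,e)$ is at most $\frac12\omega^2\Theta|\zeta(e)|^2$. Also $c_3\omega^2\Theta\le1$. Hence \eqref{F}, \eqref{q} and \eqref{ls} give
\[
\frac12E'+\alpha E\le K\norm{e}_{r,1}^2-\frac\nu2\norm{e}_{r,2}^2-\omega^2\Theta|\zeta(e)|^2 .
\]
For $t\le T_\omega$ the right-hand side is at most $KE$. For $t\ge T_\omega$ we have
\[
\omega^2\Theta|\zeta(e)|^2=\frac{|\zeta(e)|^2}{c_3}\ge m\sum_{n<m}|\partial_x^ne(x_0)|^2,
\]
so the right-hand side is nonpositive by Lemma \ref{uc}(b). By \eqref{q0}, $E(0)\le2\norm{e(0)}_{r,1}^2$. Thus
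\[
\norm{e(t)}_{r,1}^2\le E(t)\le4e^{-2\alpha t}\norm{e(0)}_{r,1}^2\le(4R)^2 .
\]
So the norm never reaches $5R$, and the estimate holds for all $t$.
\end{proof}

\begin{remark}
The global attractor of the one-dimensional periodic cubic complex Ginzburg-Landau equation is bounded in $\norm{\cdot}_{r,1}$ for some $r>0$ \cite{DT}. Theorem \ref{sys} with $y_0=0$ therefore recovers every trajectory on it from two sufficiently close nodes by one linear feedback. This is a feedback counterpart of the theorem of \cite{Ku}.
\end{remark}

For the CI equation, Lemma \ref{apriori} removes the restrictions on the data.

\begin{theorem}\label{end}
Assume \eqref{mix} or \eqref{neu}, and let the only node be a Neumann end of $(0,1)$.

{\rm(i)} For all $\alpha,T,\rho,\Gamma>0$ there are a constant $C$ and a gain $b\in L^\infty(0,\infty;V)$, constant for $t\ge T$, such that \eqref{decay} holds for all $g\in\G(\rho,\Gamma)$ and all $y_0,z_0\in L^2(0,1)$.

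{\rm(ii)} For every $T>0$ there is a gain $b\in L^\infty_{\rm loc}([0,T);V)$, depending only on $\nu$, $T$, the boundary conditions and the chosen end, such that
\[
\lim_{t\uparrow T}\norm{y(t)-z(t)}=0
\]
for all $\gamma,\delta>0$, all analytic forcings and all $y_0,z_0\in L^2(0,1)$.
\end{theorem}
\begin{proof}
(i) Let $\tau=T/2$ and $b=0$ on $[0,\tau)$. Take $r_0,R,C_0$ from Lemma \ref{apriori}. From time $\tau$ on, apply Theorem \ref{sys} with $\mathcal H=G_{r_0}$, $s=0$, $x_0$ the given end, and $\tau$ in place of $T$. Functions in $G_{r_0}$ satisfy $v_x(x_0)=0$, so the feedback has the form $b(x,t)e(x_0,t)$. We obtain
\begin{equation}\label{step}
\norm{e(t)}\le e^{\gamma\tau}\norm{e(0)}\quad(t\le\tau),\qquad \norm{e(t)}\le2C_0e^{-\alpha(t-\tau)}\norm{e(0)}\quad(t\ge\tau),
\end{equation}
where $C_0$ does not depend on $\alpha$.

(ii) Divide $[0,T)$ into consecutive intervals $I_j$ of length $2\tau_j=2^{-j}T$, $j\ge1$. On $I_j$ use the gain of (i), started at the left end of $I_j$, with $\tau=\tau_j$ and a rate $\alpha_j$. By the uniformity stated in Lemma \ref{apriori} and Theorem \ref{sys}, one gain serves all data with $\gamma,\delta,1/\delta\le j$ and $g\in\G(1/j,j)$.

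For such data, both constants $e^{\gamma\tau_j}$ and $2C_0$ in \eqref{step} are bounded by a number $K_j\ge1$ that is independent of the rates. Choose $\alpha_j$ with $K_je^{-\alpha_j\tau_j}\le1/(2K_{j+1})$. Any given $\gamma,\delta,g$ belong to the $j$th class for all large $j$. Let $\epsilon_j$ be the value of $\norm{e}$ at the left end of $I_j$. For large $j$, \eqref{step} gives
\[
\sup_{I_j}\norm{e}\le K_j\epsilon_j,\qquad K_{j+1}\epsilon_{j+1}\le\tfrac12\epsilon_j\le\tfrac12K_j\epsilon_j .
\]
Hence $\sup_{I_j}\norm{e}\to0$.
\end{proof}

In (ii) we do not claim that the control input stays bounded as $t\uparrow T$.

\section{Finite Element Approximation}
Noise or discretization errors may push the error out of the set on which the constant gains contract. We therefore restart the feedback periodically.

Fix $\rho,\Gamma>0$ and $\alpha\in(0,\sigma)$, or any $\alpha>0$ for a node at a Neumann end. Apply Theorem \ref{main} or Theorem \ref{end}(i) with a rate larger than $\alpha$. For a sufficiently large $T$ we then have
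\begin{equation}\label{contr}
\norm{y(T)-z(T)}\le\tfrac12e^{-\alpha T}\norm{y_0-z_0}\qquad\text{for all }g\in\G(\rho,\Gamma),\ y_0,z_0\in L^2(0,1).
\end{equation}
In this section the gains are the $T$-periodic extensions of their restrictions to $[0,T)$. We use only their boundedness in $L^2$ and \eqref{contr}.

Let $S_h\subset V$ be the space of continuous piecewise linear functions on an arbitrary partition of $(0,1)$ with mesh size $h$. The nodes $x_i$ need not be mesh points. Let $k=T/M$ for an integer $M$, and set
\[
t_n=nk,\qquad \dt Y^n=\frac{Y^n-Y^{n-1}}{k},\qquad b_i^n=\frac1k\int_{t_{n-1}}^{t_n}b_i\,dt .
\]
We assume that $g\in\G(\rho,\Gamma)$ and that the target satisfies
\begin{equation}\label{reg}
\sup_{t\ge0}\bigl(\norm{z}_3+\norm{z_t}_2+\norm{z_{tt}}\bigr)\le Z .
\end{equation}
By \eqref{z}, $g$ is then continuous in time with values in $L^2$. If $g$ does not depend on time, Lemma \ref{apriori} and \eqref{z} show that every solution satisfies \eqref{reg} after a time shift by $1$, with a common $Z$.

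The data are numbers $d_i^n$ with $|d_i^n-z(x_i,t_n)|\le\varepsilon$. Given $Y^0\in S_h$, the backward Euler scheme defines $Y^n\in S_h$ by
\begin{equation}\label{scheme}
(\dt Y^n,\chi)+\nu(Y^n_x,\chi_x)-\gamma(Y^n,\chi)+\delta((Y^n)^3,\chi)=(g(t_n),\chi)-\sum_i\bigl(Y^n(x_i)-d_i^n\bigr)(b_i^n,\chi)
\end{equation}
for all $\chi\in S_h$.

\subsection{Existence and Uniqueness of the Discrete Solution}
We assume from now on that $k(2c_b+1)\le\frac12$, with $c_b$ from \eqref{cb}.

\begin{lemma}\label{exist}
For every $Y^{n-1}\in S_h$, the scheme \eqref{scheme} has exactly one solution.
\end{lemma}
\begin{proof}
Multiply \eqref{scheme} by $k$ and write it as $\Phi(Y^n)=0$, with $\Phi:S_h\to S_h$ continuous. By \eqref{cb} and the monotonicity of the cube,
\[
(\Phi(v)-\Phi(w),v-w)\ge(1-kc_b)\norm{v-w}^2 .
\]
This gives uniqueness. It also gives $(\Phi(v),v)>0$ for large $\norm{v}$, so $\Phi$ has a zero by Brouwer's theorem.
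\end{proof}

\subsection{Error Analysis of the Backward Euler Method}
Let $\tilde z^n\in S_h$ be the interpolant of $z(t_n)$ at the mesh points. Put $\eta^n=z(t_n)-\tilde z^n$ and $\theta^n=Y^n-\tilde z^n$. In one dimension, $(\eta^n_x,\chi_x)=0$ for $\chi\in S_h$. Hence
\begin{equation}\label{theta}
(\dt\theta^n,\chi)+\nu(\theta^n_x,\chi_x)-\gamma(\theta^n,\chi)+\delta\bigl((\tilde z^n+\theta^n)^3-(\tilde z^n)^3,\chi\bigr)+\sum_i\theta^n(x_i)(b_i^n,\chi)=(\mathcal T^n,\chi),
\end{equation}
where
\[
\mathcal T^n=z_t(t_n)-\dt\tilde z^n-\gamma\eta^n+\delta\bigl(z(t_n)^3-(\tilde z^n)^3\bigr)+\sum_i\bigl(d_i^n-\tilde z^n(x_i)\bigr)b_i^n .
\]
By \eqref{reg}, $\norm{\eta^n}_{L^\infty}+\norm{\dt\eta^n}\le Ch^2$ and $\norm{z_t(t_n)-\dt z(t_n)}\le Ck$. Therefore
\begin{equation}\label{trunc}
\norm{\mathcal T^n}\le C(h^2+k+\varepsilon).
\end{equation}
The argument of Lemma \ref{exist} shows that \eqref{theta} is uniquely solvable for any right-hand side.

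\begin{lemma}\label{disc}
There are $h_0,k_0>0$ with the following property. Let $h\le h_0$, $k\le k_0$ and $g\in\G(\rho,\Gamma)$, and let $z$ satisfy \eqref{reg}. Then every solution of \eqref{theta} with zero right-hand side satisfies $\norm{\theta^M}\le e^{-\alpha T}\norm{\theta^0}$.
\end{lemma}
\begin{proof}
Taking $\chi=\theta^n$ and using \eqref{cb}, we get
\begin{equation}\label{den}
\dt\norm{\theta^n}^2+\nu\norm{\theta^n_x}^2+\frac\delta2\norm{\theta^n}^4\le2c_b\norm{\theta^n}^2 .
\end{equation}
Let $\kappa=e^{-\alpha T}$. Suppose that the claim fails along a sequence of meshes, time steps, forcings, targets and initial values, with $h,k\to0$. We omit the index of the sequence and pass to subsequences freely. Let $a=\norm{\theta^0}$. Then $a>0$ and $\norm{\theta^M}>\kappa a$.

\textbf{Part 1: the numbers $a$ are bounded.} For every $\beta>0$, \eqref{den} gives $\dt\norm{\theta^n}^2+\beta\norm{\theta^n}^2\le C_\beta$. Since $(1+\beta k)^M\ge1+\beta T$,
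\[
\kappa^2a^2<\norm{\theta^M}^2\le\frac{a^2}{1+\beta T}+\frac{C_\beta}\beta .
\]
Choosing $1+\beta T=2/\kappa^2$ bounds $a$. We may assume that $a\to a_*\ge0$.

\textbf{Part 2: compactness.} The functions $w^n=\theta^n/a$ satisfy $(\dt w^n,\chi)+\nu(w^n_x,\chi_x)=(F^n,\chi)$, where
\[
F^n=\gamma w^n-\delta\bigl(3(\tilde z^n)^2w^n+3a\tilde z^n(w^n)^2+a^2(w^n)^3\bigr)-\sum_iw^n(x_i)b_i^n .
\]
By \eqref{den} and the discrete Gronwall inequality,
\[
\max_{n\le M}\norm{w^n}^2+k\sum_{n=1}^M\norm{w^n}_1^2\le C .
\]
Since $\norm{w}_{L^\infty}^2\le C\norm{w}\norm{w}_1$, we have $\norm{F^n}\le C\norm{w^n}_1$, and so $k\sum_{n=1}^M\norm{F^n}^2\le C$. Now take $\chi=t_{n-1}\dt w^n$ and use the identity
\[
\dt\bigl(t_n\norm{w^n_x}^2\bigr)=t_{n-1}\dt\norm{w^n_x}^2+\norm{w^n_x}^2 .
\]
Summation gives
\[
\max_{n\le M}t_n\norm{w^n_x}^2+k\sum_{n=1}^Mt_{n-1}\norm{\dt w^n}^2\le C .
\]
The piecewise linear interpolants in time are thus bounded in $L^\infty(\tau,T;V)\cap H^1(\tau,T;L^2)$ for each $\tau>0$, once $k<\tau/4$. By the Arzel\`a-Ascoli theorem and a diagonal argument, they converge to a function $w$ uniformly on each set $[0,1]\times[\tau,T]$. The piecewise constant interpolants converge to $w$ in the same sense, and also weakly in $L^2(0,T;V)$. In particular, $\norm{w(T)}\ge\kappa$.

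\textbf{Part 3: the limit.} We may assume that $w^0\rightharpoonup w_0$ in $L^2$, with $\norm{w_0}\le1$. By \eqref{reg}, the targets and their interpolants converge uniformly on $[0,1]\times[0,T]$ to a function $z$. The forcings converge weakly-$*$ to some $g\in\G(\rho,\Gamma)$, and $z$ solves \eqref{z} with this $g$. The averaged gains converge to $b_i$ in $L^2(0,T;L^2)$.

These convergences identify the weak limit of $F^n$ in $L^2(0,T;L^2)$. Testing with interpolants of smooth functions and summing by parts in time, we find that $w$ is a weak solution of
\[
w_t-\nu w_{xx}-\gamma w+\delta\bigl(3z^2w+3a_*zw^2+a_*^2w^3\bigr)+\sum_iw(x_i)b_i=0,\qquad w(0)=w_0 .
\]
If $a_*>0$, then $z+a_*w$ solves \eqref{y}, and \eqref{contr} gives $\norm{w(T)}\le\kappa/2$. If $a_*=0$, then $z+\epsilon w$ solves \eqref{y} with the additional source $\delta(3\epsilon^2zw^2+\epsilon^3w^3)$, which is $O(\epsilon^2)$ in $L^2(0,T;L^2)$. By \eqref{stab} and \eqref{contr}, $\epsilon\norm{w(T)}\le\epsilon\kappa/2+O(\epsilon^2)$, so again $\norm{w(T)}\le\kappa/2$. Both cases contradict Part 2.
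\end{proof}

\begin{theorem}\label{fem}
Let the gains be $T$-periodic, bounded in $L^2$, and satisfy \eqref{contr}. Let $g\in\G(\rho,\Gamma)$, let $z$ satisfy \eqref{reg}, and let $h\le h_0$ and $k\le k_0$. Then for all $Y^0\in S_h$, $\varepsilon\ge0$ and $n\ge0$,
\[
\norm{Y^n-z(t_n)}+\Bigl(k\sum_{j=n+1}^{n+M}\norm{U^j}^2\Bigr)^{1/2}\le Ce^{-\alpha t_n}\norm{Y^0-z_0}+C(h^2+k+\varepsilon),
\]
where $U^j=-\sum_i(Y^j(x_i)-d_i^j)b_i^j$ is the control input. The constant $C$ does not depend on $n$, $h$, $k$, $\varepsilon$ or $Y^0$.
\end{theorem}
\begin{proof}
Let $\varrho=h^2+k+\varepsilon$. Taking $\chi=\theta^j$ in \eqref{theta}, and using \eqref{cb}, \eqref{trunc} and the discrete Gronwall inequality, we obtain for every $n$
\begin{equation}\label{window}
\max_{n\le j\le n+M}\norm{\theta^j}^2+k\sum_{j=n+1}^{n+M}\norm{\theta^j}_1^2\le C\bigl(\norm{\theta^n}^2+\varrho^2\bigr).
\end{equation}
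Fix an integer $p\ge0$. For $pM\le j\le(p+1)M$, let $\vartheta^j$ solve \eqref{theta} with zero right-hand side and $\vartheta^{pM}=\theta^{pM}$. By the monotonicity of the cube,
\[
\dt\norm{\theta^j-\vartheta^j}^2\le(2c_b+1)\norm{\theta^j-\vartheta^j}^2+\norm{\mathcal T^j}^2,
\]
so $\norm{\theta^j-\vartheta^j}\le C\varrho$. The gains are periodic, and the hypotheses on $g$ and $z$ are invariant under time shifts. Hence Lemma \ref{disc} applies to $\vartheta^j$ and gives
\[
\norm{\theta^{(p+1)M}}\le e^{-\alpha T}\norm{\theta^{pM}}+C\varrho .
\]
Iterating this and using \eqref{window}, we get $\norm{\theta^n}\le Ce^{-\alpha t_n}\norm{\theta^0}+C\varrho$ for all $n$. The state estimate follows from $\norm{\eta^n}\le Ch^2$. The control estimate follows from \eqref{window}, because $\norm{U^j}\le C(\norm{\theta^j}_1+h^2+\varepsilon)$.
\end{proof}

\section{Examples}
We evaluate the criterion for two parameter sets from \cite{SK}. These are consequences of the theorems, and no simulations are reported.

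\begin{example}
Let $\nu=1$ and $\gamma=\delta=150$, as in \cite[Example 5.3]{SK}, where five nodal values are used. Take Neumann conditions.
\end{example}
The zero state has four unstable modes. The single node $x_1=0.1$ gives $\sigma=25\pi^2-150\approx96.7$. By Theorem \ref{main}, this node suffices to track every solution at any rate below $\sigma$. Any two nodes less than $\pi/\sqrt{150}\approx0.2565$ apart also suffice, wherever they lie.

\begin{example}
Let $\nu=0.1$ and $\gamma=\delta=9$, with the mixed conditions \eqref{mix}, as in \cite[Example 5.1]{SK}. Take one node $x_1$.
\end{example}
Here $\sigma>0$ exactly when $x_1<\pi/\sqrt{90}\approx0.331$ or $x_1>1-\pi/(2\sqrt{90})\approx0.834$, and then Theorems \ref{main} and \ref{fem} apply. If $x_1$ lies strictly between these two numbers, Theorem \ref{sharp} provides an analytic forcing for which the node is not determining.

\section*{Appendix}
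We prove Lemma \ref{apriori} in three parts. All constants depend only on the quantities named in the lemma.

\textbf{Part 1.} Test \eqref{z} with $z$. Since $\norm{z}\le\norm{z}_{L^4}$, Young's inequality gives
\[
\frac d{dt}\norm{z}^2+2\nu\norm{z_x}^2+\delta\norm{z}^4\le C .
\]
Hence $\norm{z(t)}^2\le\sqrt{C/\delta}+1/(\delta t)$, whatever the initial value. Integration then gives $\int_t^{t+\tau/8}\norm{z_x}^2ds\le C$ for $t\ge\tau/8$. Testing with $-z_{xx}$ and dropping the nonnegative terms, we get
\[
\frac d{dt}\norm{z_x}^2\le(2\gamma+1)\norm{z_x}^2+\Gamma^2 .
\]
By the uniform Gronwall lemma, $\norm{z(t)}_1\le R_1$ for $t\ge\tau/4$.

\textbf{Part 2.} Let $s\ge\tau/4$, and put $X(t)=\norm{z(t)}_{t-s,1}^2$ for $s\le t\le s+\rho$. By \eqref{gev} and \eqref{alg}, $X'\le C(1+X)^2$, and $X(s)\le R_1^2$. So there is $r_0\in(0,\min\{\rho,\tau/4\}]$, independent of $s$, such that $X\le R^2:=2R_1^2+1$ on $[s,s+r_0]$. Taking $s=t-r_0$, we obtain $\norm{z(t)}_{r_0,1}\le R$ for all $t\ge\tau/2$. The same holds for $\tilde z$.

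\textbf{Part 3.} Let $e=z-\tilde z$. By \eqref{stab} with zero gains, there is $s\in(\tau/2,3\tau/4)$ with $\norm{e(s)}_1\le C\norm{e(0)}$. Put $r(t)=\min\{t-s,r_0\}$. By \eqref{gev}, \eqref{alg} and Part 2,
\[
\frac d{dt}\norm{e}_{r(t),1}^2\le C\norm{e}_{r(t),1}^2\qquad\text{on }(s,\tau).
\]
Since $r(\tau)=r_0$, Gronwall's inequality gives $\norm{e(\tau)}_{r_0,1}\le C_0\norm{e(0)}$. \qed

\begin{thebibliography}{99}
\bibitem{AOT} A. Azouani, E. Olson and E. S. Titi, Continuous data assimilation using general interpolant observables, J. Nonlinear Sci. 24 (2014), 277--304.
\bibitem{AT} A. Azouani and E. S. Titi, Feedback control of nonlinear dissipative systems by finite determining parameters -- a reaction-diffusion paradigm, Evol. Equ. Control Theory 3 (2014), 579--594.
\bibitem{BBJ} A. Biswas, Z. Bradshaw and M. S. Jolly, Data assimilation for the Navier-Stokes equations using local observables, arXiv:2008.06949.
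\bibitem{BLSZ} D. Bl\"omker, K. Law, A. M. Stuart and K. C. Zygalakis, Accuracy and stability of the continuous-time 3DVAR filter for the Navier-Stokes equation, Nonlinearity 26 (2013), 2193--2219.
\bibitem{Ch} Y. Chitour, Time-varying high-gain observers for numerical differentiation, IEEE Trans. Automat. Control 47 (2002), 1565--1569.
\bibitem{DHPZ} G. Del Sarto, M. Hieber, F. Palma and T. Z\"ochling, Continuous data assimilation for semilinear parabolic equations: a general approach by evolution equations, arXiv:2602.20769.
\bibitem{DT} A. Doelman and E. S. Titi, Regularity of solutions and the convergence of the Galerkin method in the Ginzburg-Landau equation, Numer. Funct. Anal. Optim. 14 (1993), 299--321.
\bibitem{FeT} A. B. Ferrari and E. S. Titi, Gevrey regularity for nonlinear analytic parabolic equations, Comm. Partial Differential Equations 23 (1998), 1--16.
\bibitem{FT} C. Foias and R. Temam, Gevrey class regularity for the solutions of the Navier-Stokes equations, J. Funct. Anal. 87 (1989), 359--369.
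\bibitem{GNT} B. Garc\'ia-Archilla, J. Novo and E. S. Titi, Uniform in time error estimates for a finite element method applied to a downscaling data assimilation algorithm for the Navier-Stokes equations, SIAM J. Numer. Anal. 58 (2020), 410--429.
\bibitem{GHO} J. P. Gauthier, H. Hammouri and S. Othman, A simple observer for nonlinear systems: applications to bioreactors, IEEE Trans. Automat. Control 37 (1992), 875--880.
\bibitem{IMT} H. A. Ibdah, C. F. Mondaini and E. S. Titi, Fully discrete numerical schemes of a data assimilation algorithm: uniform-in-time error estimates, IMA J. Numer. Anal. 40 (2020), 2584--2625.
\bibitem{KF} R. Katz and E. Fridman, Global finite-dimensional observer-based stabilization of a semilinear heat equation with large input delay, arXiv:2112.14223.
\bibitem{Ku} I. Kukavica, On the number of determining nodes for the Ginzburg-Landau equation, Nonlinearity 5 (1992), 997--1006.
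\bibitem{LP} H. Lhachemi and C. Prieur, Global output feedback stabilization of semilinear reaction-diffusion PDEs, arXiv:2111.12649.
\bibitem{LT} E. Lunasin and E. S. Titi, Finite determining parameters feedback control for distributed nonlinear dissipative systems -- a computational study, Evol. Equ. Control Theory 6 (2017), 535--557.
\bibitem{RS} S. S. Rodrigues and D. A. Seifu, Dynamical observers for parabolic equations with spatial point measurements, arXiv:2212.01879.
\bibitem{SF} A. Selivanov and E. Fridman, Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality, arXiv:2501.16041.
\bibitem{SK} S. P. Singh and S. Kundu, Finite element analysis for the Chafee-Infante equation using distributed feedback control, arXiv:2512.00320.
\bibitem{SmK} A. Smyshlyaev and M. Krstic, Backstepping observers for a class of parabolic PDEs, Systems Control Lett. 54 (2005), 613--625.
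\end{thebibliography}
\end{document}
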